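\documentclass{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\MC}{{\rm MC}}
\newcommand{\EX}{{\rm EX}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\err}{{\rm err}}
\newcommand{\avg}{\mathop{\rm avg}}

\begin{document}
\title{Optimal Group Testing Algorithms to Estimate\\ the Number of Defectives in $r$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine, for every $r$ and up to absolute constant factors, how many group tests are needed to estimate the number of defectives among $n$ items in $r$ rounds, within a factor $1\pm\epsilon$ and with failure probability $\delta$. We assume $\epsilon\le1/2$, $\delta\le 1/3$ and $\epsilon^{-2}\ln(1/\delta)\le n^{0.99}$. We treat both the worst-case and the expected number of tests, and the two differ. For constant $\epsilon$ and $\delta=1/n$, the worst-case number is $\Theta((\log n)^{1+1/(2^r-1)})$. Thus $O(\log n)$ tests in the worst case require $\log\log\log n-O(1)$ rounds, whereas in expectation three rounds are necessary and sufficient.
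\end{abstract}

\section{Introduction}
In group testing, a set $I$ of defective items is hidden among $n$ items, and a test (or query) on a set $Q$ tells whether $Q$ meets $I$. The method goes back to Dorfman~\cite{D43}. Often only the size of $I$ is wanted, as when one measures the infection rate of an insect population~\cite{T62} or counts radio tags~\cite{CZY}.

This estimation problem has mostly been studied at two extremes. An {\it adaptive} algorithm waits for each answer before choosing the next test, and a {\it non-adaptive} algorithm makes all its tests at once. A laboratory usually works between the two. It can run many tests side by side, but has time for only a few {\it rounds}.

In this paper we find the tradeoff between rounds and tests. One might expect that a round of $q$ tests divides the range of possible values of $\log|I|$ by about $q$. This is right for constant accuracy and confidence. At high confidence, each of the last rounds only takes a square root of the range, and we show that no design with overlapping or repeated tests does better.

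\subsection{Previous and New Results}
Let $d=|I|$ and $\ell=\ln(1/\delta)$. Falahatgar et al.~\cite{FJOPS} gave an adaptive algorithm with $2\log\log d+O(\ell/\epsilon^2)$ expected queries. Our starting point is the paper of Bshouty et al.~\cite{B18}. They reduce the leading term to about $(1-\delta)\log\log d$, which is optimal, and prove a lower bound of $\Omega(\ell/\epsilon)$ for a range of $\delta$. They also consider {\it Monte Carlo} algorithms, whose bound on the number of queries holds for every random seed. For these the leading term is $\log\log n$ in their upper bound and $\log\log d$ in their lower bound. Chen, Zhou and Yu~\cite{CZY} used the Gap-Hamming problem~\cite{CR} to prove a lower bound that is nearly quadratic in $1/\epsilon$ for counting tags with constant $\delta$.

For non-adaptive algorithms with constant $\epsilon$ and $\delta$, $O(\log n)$ queries suffice~\cite{DM,B19}. Following the lower bounds of~\cite{RT,B19}, Bshouty, Cheung, Harcos, Hatami and Ostuni~\cite{BCHHO} proved that $\Omega(\log n)$ are necessary. We know of no earlier tight bound between the two extremes, even for two rounds.

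To state our results, let
$$B_m(T)=\Big(1+\frac Tm\Big)^m,\qquad B_0(T)=1,\qquad w_k(T)=\epsilon\Big(\frac{\epsilon T}{\ell}\Big)^{2^k-1},$$
and for $1\le k\le r$ let
$$T_{r,k}(n)=\min\{T\ge \ell/\epsilon^2\ :\ B_{r-k}(T)\,w_k(T)\ge\ln n\}.$$
For fixed $r$ this is
\begin{equation}\label{fixed}
T_{r,k}(n)=\Theta\bigg(\frac{\ell}{\epsilon^2}+\Big(\frac{\ell^{2^k-1}\log n}{\epsilon^{2^k}}\Big)^{1/(2^k-1+r-k)}\bigg).
\end{equation}
Let $\MC_r(n)$ and $\EX_r(n)$ be the optimal worst-case and expected numbers of queries in $r$ rounds. Our main result (Theorems~\ref{LMC}, \ref{LEX}, \ref{UMC} and~\ref{UEX}) is that for all $r\ge1$, $\epsilon\le1/2$ and $\delta\le1/3$ with $\ell/\epsilon^2\le n^{0.99}$,
$$\MC_r(n)=\Theta\Big(\max_{k\le r}T_{r,k}(n)\Big),\qquad \EX_r(n)=\Theta\Big(\max_{k\le \min(r,2)}T_{r,k}(n)\Big).$$
The hidden constants do not depend on $r,n,\epsilon$ or $\delta$. We do not optimize them. The table lists some cases, each tight up to a constant factor. They are derived in the Appendix.

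\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l||c|c|}
Parameters & Monte Carlo & Expected $\#$Queries\\
\hline\hline
$\epsilon,\delta$ constant, $r\le\log\log n$ & \multicolumn{2}{c|}{$r(\log n)^{1/r}$}\\
\hline
$\epsilon$ constant, $\delta=1/n$, $r\le2$ & \multicolumn{2}{c|}{$(\log n)^{1+1/(2^r-1)}$}\\
\hline
$\epsilon$ constant, $\delta=1/n$, $r\ge3$ & $(\log n)^{1+1/(2^r-1)}$ & $\log n$\\
\hline
$r=2$ & \multicolumn{2}{c|}{$\ell/\epsilon^2+\sqrt{\ell\log n}/\epsilon+\ell(\log n)^{1/3}/\epsilon^{4/3}$}\\
\hline
$r\ge\log\log n$ & \multicolumn{2}{c|}{$\log\log n+\ell/\epsilon^2$}\\
\hline
\end{tabular}
\end{center}

In~\cite{B18} an algorithm must be correct on all inputs, but its queries are counted on the inputs with $|I|\le d$. Write $\MC_r(n,d)$ and $\EX_r(n,d)$ for the optima in this measure. For $r=1$ they do not depend on $d$. When $\ell/\epsilon^2\le d^{0.99}$ we prove (Theorems~\ref{LMCd}, \ref{LEXd} and~\ref{Ud})
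\begin{align*}
\MC_r(n,d)&=\Theta(\min\{d,\MC_r(n)\})&&\text{for }r\ge2,\\
\EX_2(n,d)&=\Theta(\EX_2(d)+\min\{d,\log^*n\}),\\
\EX_r(n,d)&=\Theta(\EX_r(d))&&\text{for }r\ge3.
\end{align*}
The algorithms for these three bounds are tuned to the given $d$. With unlimited rounds, the two Monte Carlo rows of the table in~\cite{B18} become\footnote{The bound $\log\log d+\log^*n+O(1/\epsilon^2)$, which~\cite{BCHHO} quotes from the conference version of~\cite{B18}, therefore cannot hold for every seed. It does not appear in the revised version.} $\Theta(\min\{d,\log\log n\}+\ell/\epsilon^2)$ and $\Theta(\log\log d+\ell/\epsilon^2)$.

The main work is the lower bound $T_{r,k}$ for $k\ge 2$. For the first $r-k$ rounds we follow the typical answers, using the idea of~\cite{BCHHO} that a query is informative at only $O(1)$ scales. For the last $k$ rounds we must follow answers whose probability is as small as $\delta$, and the algorithm may retest the sets that gave them. We handle this by a round elimination argument, in the general style of~\cite{MNSW}. It rests on a divergence bound (Lemma~\ref{key}) that holds after an arbitrary history. The exponent $1+1/(2^r-1)$ is familiar from finding a maximum by rounds of comparisons~\cite{V75,HH}, where it also comes from a squaring recursion.

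\section{Definitions and Preliminary Results}
This section fixes the model and proves the divergence bounds.

\subsection{Notations and Definitions}
The items are $[n]=\{1,\ldots,n\}$. A query $Q\subseteq[n]$ is {\it positive} if $Q\cap I\ne\emptyset$, and {\it negative} otherwise. Throughout, $0<\epsilon\le1/2$, $0<\delta\le1/3$ and $\ell=\ln(1/\delta)>1$. We write $\log$ for the logarithm to base~2. For an interval $J$, $|J|$ is its length and $\avg_{\theta\in J}$ is the uniform average over it.

For $T\ge\ell/\epsilon^2$, $k\ge 2$ and $c\ge1$,
\begin{equation}\label{w}
w_1(T)=\frac{\epsilon^2T}{\ell}\ge1,\qquad w_k(T)=\frac T\ell\, w_{k-1}(T)^2\ge4w_{k-1}(T).
\end{equation}
Also, $w_j(cT)\ge cw_j(T)$ for all $j\ge1$, and $B_m$ is nondecreasing. Hence for $n\ge3$ and all $k\le r$,
\begin{equation}\label{scale}
T_{r,k}(n^c)\le c\,T_{r,k}(n),\qquad T_{r,k}(n)\le(\ell/\epsilon^2)\ln n.
\end{equation}

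\subsection{Types of Algorithms}
In each round, an {\it $r$-round algorithm} asks a list of queries. The list may be empty. Its content and its length may depend on the random seed and on the answers in earlier rounds. The algorithm is an {\it estimator} if, for every $I\subseteq[n]$, its output is an integer in $[(1-\epsilon)|I|,(1+\epsilon)|I|]$ with probability at least $1-\delta$. Following~\cite{B18}, we use two measures, for $1\le d\le n$.
\begin{enumerate}
\item The {\it Monte Carlo complexity} is the largest number of queries over all seeds and all $I$ with $|I|\le d$. Its minimum over $r$-round estimators is $\MC_r(n,d)$.
\item The {\it expected complexity} is the largest expected number of queries over all $I$ with $|I|\le d$. Its infimum over $r$-round estimators is $\EX_r(n,d)$.
\end{enumerate}
We omit $d$ when $d=n$.

\subsection{Preliminary Results}
We use two standard inequalities. Harris' inequality~\cite{H60} says that under a product measure, two increasing square-integrable functions have nonnegative covariance. The Bretagnolle--Huber inequality~\cite[Lemma~2.6]{Ts} says that any two distributions $\mu,\nu$ satisfy
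\begin{equation}\label{BH}
\sum_s\min\{\mu(s),\nu(s)\}\ge\frac12e^{-\KL(\mu\|\nu)},\quad\text{where }\KL(\mu\|\nu)=\sum_s\mu(s)\ln\frac{\mu(s)}{\nu(s)}.
\end{equation}

\subsubsection{The Poisson Model.}
Under the distribution $P_\theta$, item $i$ carries $X_i$ {\it marks}, where the $X_i$ are independent Poisson variables with mean $e^\theta$. The items that carry a mark are the defective ones. Put $X(Q)=\sum_{i\in Q}X_i$. A {\it strategy} is an algorithm that outputs a real number $\hat\theta$. It {\it errs at $\theta$} if $|\hat\theta-\theta|>8\epsilon$. Let
$$\Lambda=\Big[\ln\frac{200\ell}{\epsilon^2n},\,-3\Big].$$

\begin{lemma}\label{red}
Running $521$ independent copies of an $r$-round estimator in parallel gives an $r$-round randomized strategy with the following property. For every $\theta\in\Lambda$, under $P_\theta$ it errs at $\theta$ with probability at most $e^{-25\ell}$.
\end{lemma}
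\begin{proof}
Let $D$ be the median of the outputs. Since $4\delta(1-\delta)\le\delta^{0.1}$, it is not within a factor $1\pm\epsilon$ of $|I|$ with probability at most $(4\delta(1-\delta))^{521/2}\le\delta^{26}$. The size $|I|$ is binomial with parameter $p=1-\exp(-e^\theta)\in[e^\theta/2,0.05]$. By Chernoff's bound, it is not within a factor $1\pm\epsilon$ of $np$ with probability at most $2e^{-\epsilon^2np/3}\le2\delta^{33}$.

Outside these two events, $D/n\le1/2$ and $|\ln(D/n)-\ln p|\le4\epsilon$. Output $\hat\theta=\ln(-\ln(1-D/n))$, or $0$ if this is undefined. The function $y\mapsto\ln(-\ln(1-e^y))$ has derivative in $[0,2]$ when $e^y\le1/2$, so $|\hat\theta-\theta|\le8\epsilon$.\qed
\end{proof}

\subsubsection{Histories.}
Fix a deterministic strategy. A {\it history} $h$ consists of the queries and answers of some initial rounds, as produced by some input. Let $N_h$ be the union of its negative queries and $U_h=[n]\setminus N_h$. Let $H_h$ be the increasing event that each of its positive queries has a mark in $U_h$, and let $g_h(\theta)=P_\theta[H_h]$. The probability of $h$ is
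$$p_h(\theta)=\exp(-e^\theta|N_h|)\,g_h(\theta).$$
Differentiating the Poisson probabilities gives
$$\pi_h(\theta):=(\ln g_h)'(\theta)=\E_\theta[X(U_h)\mid H_h]-e^\theta|U_h|\ge0.$$
Our potential function is
$$\sigma_h(J)=\int_J\big(e^\theta|N_h|+\pi_h(\theta)\big)\,d\theta .$$
For $J=[a,b]$, the definitions give
\begin{gather}
|\ln p_h(\theta)-\ln p_h(\theta')|\le\sigma_h(J)\quad\text{for }\theta,\theta'\in J,\label{F1}\\
\sigma_h(J)=2(e^b-e^a)|N_h|+\ln\big(p_h(b)/p_h(a)\big).\label{F2}
\end{gather}
If $p_h(a),p_h(b)\ge1/2$, then $g_h(a)\ge1/2$ and $e^b|N_h|\le\ln2$. Therefore
\begin{equation}\label{F3}
p_h(a),p_h(b)\ge1/2\quad\Longrightarrow\quad\sigma_h(J)\le\ln4\ \text{ and }\ p_h\ge1/4\text{ on }J.
\end{equation}

\subsubsection{Adding Marks.}
Fix $h$ and $J=[a,b]$, and put $u=b-a>0$ and $t=1-e^{-u}$. We work on $U_h$ only, and replace every later query by its intersection with $U_h$. Draw $Y$ from $P_a[\,\cdot\mid H_h]$. Obtain $X$ from $Y$ by adding to each item an independent Poisson number of marks with mean $e^b-e^a=te^b$.

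The {\it thinning} of a configuration deletes each mark independently with probability $t$. The pair $(X,Y)$ is distributed as a sample from $P_b$ and its thinning, conditioned on the thinning being in $H_h$. So the density of $X$ with respect to $P_b$ is
$$f(x)=\Pr[\text{the thinning of $x$ is in }H_h]/g_h(a).$$
This function is increasing, is at most $1/g_h(a)$, and vanishes outside $H_h$. Since $g_h(b)/g_h(a)\le e^{\sigma_h(J)}$, every event $G$ satisfies
\begin{equation}\label{dom}
\Pr[X\in G]\le e^{\sigma_h(J)}P_b[G\mid h].
\end{equation}
By construction, $\E X(U_h)=e^b|U_h|+\pi_h(a)$. By Harris' inequality, $\E X_i\ge e^b$ for each $i\in U_h$. Hence
\begin{equation}\label{exc}
\E X(V)\le e^b|V|+\pi_h(a)\quad\text{for all }V\subseteq U_h.
\end{equation}

\begin{lemma}\label{key}
Take any deterministic adaptive procedure that asks queries in $U_h$. Let $\mu$ and $\nu$ be the distributions of its string of answers on $X$ and on $Y$. Then
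$$\KL(\mu\|\nu)\le t\,\pi_h(a)+ut\;\E\sum_Qt^{\max\{X(Q)-2,0\}},$$
where the sum is over the positive queries in the run on $X$.
\end{lemma}
\begin{proof}
Let $s(x)$ be the string of answers on $x$, and let $N(x)$ be the union of the negative queries. We also write $N(s)$, since it depends only on $s=s(x)$. Given $s(Y)=s$, we have $s(X)=s$ exactly when no mark is added in $N(s)$. Thus
\begin{equation}\label{ratio}
\nu(s)\,e^{-te^b|N(s)|}=\mu(s)\,\Pr[s(Y)=s\mid s(X)=s].
\end{equation}
Let $K(x)$ be the number of marks of $x$ that are the only mark in some query of the run on $x$. Given $X$, we have $s(Y)=s(X)$ exactly when every positive query keeps a mark. These events, and the event $H_h$, are increasing in the set of kept marks. By Harris' inequality,
$$\Pr[s(Y)=s(X)\mid X]\ge(1-t)^{K(X)}\prod_{Q:X(Q)\ge2}\big(1-t^{X(Q)}\big).$$
By convexity, $-\ln(1-y)\le uy/t$ for $0\le y\le t$. So (\ref{ratio}) and Jensen's inequality give
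\begin{equation}\label{kl1}
\KL(\mu\|\nu)\le-te^b\,\E|N(X)|+u\,\E K(X)+ut\,\E\sum_{Q:X(Q)\ge2}t^{X(Q)-2}.
\end{equation}

We now compare the first two terms. Let ${\bf e}_i$ denote one mark at item $i$. A mark of $x$ at $i$ is counted by $K(x)$ if and only if $s(x-{\bf e}_i)\ne s(x)$, and this holds if and only if $i\in N(x-{\bf e}_i)$. Both equivalences follow by considering the first query on which the two runs differ. For $Z$ drawn from $P_b$ we have the Poisson identity $\E[Z_i\phi(Z)]=e^b\E[\phi(Z+{\bf e}_i)]$. Using it twice, together with the fact that $f$ is increasing, we get
\begin{align*}
\E K(X)&=e^b\sum_i\E\big[f(Z+{\bf e}_i)\,{\bf 1}\{i\in N(Z)\}\big]\\
&\le e^b\,\E\big[f(Z)|N(Z)|\big]+e^b\sum_i\E\big[f(Z+{\bf e}_i)-f(Z)\big]\\
&=e^b\,\E|N(X)|+\E X(U_h)-e^b|U_h|\ =\ e^b\,\E|N(X)|+\pi_h(a).
\end{align*}
Hence the first two terms of (\ref{kl1}) sum to at most $t\pi_h(a)+(u-t)\E K(X)$. Finally, $0\le u-t\le ut$, and $K(X)$ is at most the number of queries with $X(Q)=1$.\qed
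\end{proof}

Now let $Q_1,\ldots,Q_q\subseteq U_h$ be the queries of the round that follows $h$. Their {\it load} on $J=[a,b]$ is
$$\rho(J)=\sum_{j:Q_j\ne\emptyset}\min\Big\{e^b|Q_j|,\ 1,\ \frac1{e^a|Q_j|}\Big\}=\sum_{j:Q_j\ne\emptyset}e^{-{\rm dist}(-\ln|Q_j|,\,J)}.$$

\begin{lemma}\label{one}
For this round, $\KL(\mu\|\nu)\le2u\,\pi_h(a)+4u\min\{u,1\}\rho(J)$ and $e^b\,\E|N(X)|\le\rho(J)$.
\end{lemma}
\begin{proof}
Call $Q_j$ small if $e^b|Q_j|\le1$, and let $V$ be the union of the small queries. Replace the small queries by the singletons of $V$. The new answers determine the old ones, so the divergence does not decrease. By (\ref{exc}), the singletons contribute at most $e^b|V|+\pi_h(a)$ to the expected sum in Lemma~\ref{key}.

Put $z=\max\{t,1/2\}$, so that $(1-z)e^b\ge e^a/2$. By Harris' inequality, a query $Q$ that is not small contributes at most
$$4\,\E z^{X(Q)}\le4e^{-(1-z)e^b|Q|}\le4e^{-e^a|Q|/2}\le4\min\{1,1/(e^a|Q|)\}.$$
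The expected sum is therefore at most $4\rho(J)+\pi_h(a)$. Since $t\le\min\{u,1\}$, the first claim follows.

For the second claim, let $x_j=e^b|Q_j|$. By Harris' inequality, $Q_j$ is negative on $X$ with probability at most $e^{-x_j}$. So $e^b\E|N(X)|\le\sum_jx_je^{-x_j}$. This is at most $\rho(J)$, because $xe^{-x}\le\min\{x,1,1/x\}$.\qed
\end{proof}

\section{Lower Bounds}
We first analyze deterministic strategies, from the last round backwards. We then deduce the bounds for the two types of algorithms.

\subsection{Eliminating Rounds}
For a deterministic strategy, let
$$\err(h,J)=\avg_{\theta\in J}P_\theta[\text{the strategy errs at }\theta\mid h].$$
Let $u\le|J|/2$, and let $J'=[a,b]$ be a uniformly random subinterval of $J$ of length $u$. For every function $\phi\ge0$,
\begin{equation}\label{av}
\max\Big\{\E\phi(a),\ \E\phi(b),\ \E\avg_{J'}\phi\Big\}\le\frac{\avg_J\phi}{1-u/|J|}\le2\avg_J\phi .
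\end{equation}
The load of one query, integrated over all positions of $J'$ on the line, is $u+2$. So if the round after $h$ has $q$ queries, then
\begin{equation}\label{av2}
\E\sigma_h(J')\le\frac{2u\sigma_h(J)}{|J|},\quad \E\pi_h(a)\le\frac{2\sigma_h(J)}{|J|},\quad \E\rho(J')\le\frac{2(u+2)q}{|J|}.
\end{equation}
Below, $\mu$ and $\nu$ are the distributions in Lemma~\ref{one} for $h$ and $J'$.

\begin{lemma}\label{last}
Let $u_0=17\epsilon$. If the round after $h$ is the last one and has $q$ queries, and $|J|\ge20u_0$, then
$$\err(h,J)\ge\exp\big(-3-\sigma_h(J)-100u_0^2q/|J|\big).$$
\end{lemma}
\begin{proof}
Take $u=u_0$. Every output errs at $a$ or at $b$. By (\ref{dom}) and (\ref{BH}),
$$P_a[\text{errs at }a\mid h]+P_b[\text{errs at }b\mid h]\ge\tfrac12\exp\big(-\sigma_h(J')-\KL(\mu\|\nu)\big).$$
By Lemma~\ref{one}, (\ref{av2}) and $u+2\le10.5$,
$$\E[\sigma_h(J')+\KL(\mu\|\nu)]\le6u\sigma_h(J)/|J|+84u^2q/|J|.$$
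By (\ref{av}), the expected sum of the two error probabilities is at most $4\,\err(h,J)$. Jensen's inequality and $\ln8<3$ complete the proof.\qed
\end{proof}

The next lemma removes one earlier round.

\begin{lemma}\label{step}
Suppose the round after $h$ has $q$ queries, and $1\le u\le|J|/20$. Draw $J'$ as above, then draw $s$ from $\mu$, and let $h'$ be $h$ extended by the answers $s$. Put
$$\Gamma=\ln\big(\mu(s)/\nu(s)\big)+\sigma_h(J')+2\sigma_{h'}(J').$$
\begin{enumerate}
\item $\E\Gamma\le\sigma_h(J)+96u^2q/|J|$ and $\E e^{-\Gamma}\le1$.
\item For any events $F_\theta$,
$$\avg_{\theta\in J}P_\theta[F_\theta\mid h]\ge\Big(1-\frac u{|J|}\Big)\,\E\Big[e^{-\Gamma+\sigma_{h'}(J')}\avg_{\theta\in J'}P_\theta[F_\theta\mid h']\Big].$$
\item For any set $G$ of one-round extensions of $h$, $$\Pr[h'\in G]\le2e^{\sigma_h(J)}\avg_{\theta\in J}P_\theta[G\mid h].$$
\end{enumerate}
\end{lemma}
\begin{proof}
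Fix $J'=[a,b]$, and note that $\nu(s)=P_a[h'\mid h]$. By (\ref{F2}),
$$\sigma_{h'}(J')=\sigma_h(J')+2(e^b-e^a)|N(s)|+\ln\big(P_b[h'\mid h]/\nu(s)\big).$$
The expectation of the last term under $\mu$ is $\KL(\mu\|\nu)$ minus another divergence, so it is at most $\KL(\mu\|\nu)$. By Lemma~\ref{one},
\begin{align*}
\E[\Gamma\mid J']&\le3\KL(\mu\|\nu)+4\rho(J')+3\sigma_h(J')\\
&\le6u\pi_h(a)+16u\rho(J')+3\sigma_h(J').
\end{align*}
Now (\ref{av2}) gives $\E\Gamma\le18u\sigma_h(J)/|J|+96u^2q/|J|$. Also $e^{-\Gamma}\le\nu(s)/\mu(s)$, so $\E e^{-\Gamma}\le1$. This proves item~1.

By (\ref{F1}), for all $\theta\in J'$,
$$P_\theta[h'\mid h]=\frac{p_{h'}(\theta)}{p_h(\theta)}\ge\nu(s)e^{-\sigma_{h'}(J')-\sigma_h(J')}=\mu(s)e^{-\Gamma+\sigma_{h'}(J')}.$$
Multiply by $P_\theta[F_\theta\mid h']$, sum over $s$, average over $\theta\in J'$ and apply (\ref{av}). This gives item~2. Item~3 follows from (\ref{dom}) and (\ref{av}).\qed
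\end{proof}

Fix $T\ge\ell/\epsilon^2$, and let $u_j=100\cdot2^jTu_{j-1}^2/\ell$ for $j\ge1$. Then $u_1\ge1$ and $u_j\ge20u_{j-1}$. By induction,
\begin{equation}\label{uk}
u_j=2^{-j}u_0(400Tu_0/\ell)^{2^j-1}\le17\,w_j(6800T).
\end{equation}

\begin{lemma}\label{tail}
Suppose that $j\ge1$ rounds remain after $h$, each with at most $T$ queries, and that $|J|\ge u_j$. Then
$$\err(h,J)\ge\exp\big(-3-(1-2^{-j})\ell-\sigma_h(J)\big).$$
\end{lemma}
\begin{proof}
The case $j=1$ is Lemma~\ref{last}. For $j>1$, apply Lemma~\ref{step} with $u=u_{j-1}$. By item~2, the induction hypothesis for $h'$ and $J'$, and Jensen's inequality,
$$-\ln\err(h,J)\le3+(1-2^{1-j})\ell+\E\Gamma+2u/|J|.$$
By item~1, the last two terms sum to at most $\sigma_h(J)+100u_{j-1}^2T/u_j$, which is $\sigma_h(J)+2^{-j}\ell$.\qed
\end{proof}

For the first rounds we extend the averaging argument of~\cite{BCHHO}.

\begin{lemma}\label{head}
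Suppose that the first $m\ge0$ rounds always ask at most $T$ queries in total. Let $u\ge1$ and $|\Lambda|\ge10B_m(T)u$. Then $\Lambda$ contains intervals $J$ with disjoint interiors, each of length at least $u$ and together of length at least $|\Lambda|/2$, with the following property. Each $J$ has an $m$-round history $h_J$ such that $\sigma_{h_J}(J)\le\ln4$ and $p_{h_J}\ge1/4$ on $J$.
\end{lemma}
\begin{proof}
The {\it typical answer} to $Q$ at $\theta$ is positive if $e^\theta|Q|\ge1$, and negative otherwise. Let $h(\theta)$ be the result of giving typical answers for $m$ rounds. If the answers so far fit no input, the remaining rounds are taken to be empty, and $p_{h(\theta)}=0$.

As $\theta$ varies, these runs form a tree in which a node with $q$ queries has at most $q+1$ children. Let $S$ be the number of queries in the tree. If the root has $q$ queries and each subtree has at most $S'$, then $S+1\le(q+1)(S'+1)$. By induction and the inequality of the means,
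$$S+1\le\max_{q_1+\cdots+q_m\le T}\ \prod_i(q_i+1)\le B:=B_m(T).$$
The points $-\ln|Q|$ cut $\Lambda$ into at most $B$ intervals, on each of which $h(\theta)$ is constant.

Under $P_\theta$, a fixed nonempty $Q$ gets an atypical answer with probability at most $e^{-|\theta+\ln|Q||}$. The integral of this over $\theta$ is $2$. By the union bound, $\int_\Lambda(1-p_{h(\theta)}(\theta))\,d\theta\le2B$. Call $\theta$ good if $p_{h(\theta)}(\theta)\ge1/2$. The points that are not good have measure at most $4B$.

In each of the intervals, take the closed convex hull of its good points, and discard the hulls shorter than $u$. The remaining hulls have total length at least $|\Lambda|-4B-Bu\ge|\Lambda|/2$. By the continuity of $p_h$, (\ref{F3}) applies to each of them.\qed
\end{proof}

\subsection{Lower Bounds for Monte Carlo Algorithms}
Every estimator asks a query with probability at least $1/3$, since it must tell $I=\emptyset$ from $I=[n]$. With (\ref{scale}), this proves Lemma~\ref{eps} and Theorems~\ref{LMC} and~\ref{LEX} for bounded $n$. In their proofs we may therefore assume that $|\Lambda|\ge0.005\ln n\ge9$.

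\begin{lemma}\label{eps}
If $\ell/\epsilon^2\le n^{0.99}$, then $\MC_r(n)\ge\EX_r(n)=\Omega(\ell/\epsilon^2)$ for every $r$.
\end{lemma}
\begin{proof}
Suppose the strategy of Lemma~\ref{red} has expected complexity $T$. Take $[a,b]\subseteq\Lambda$ of length $u_0$, and let $h$ be the empty history. Then $\pi_h=0$, and $X$ and $Y$ have distributions $P_b$ and $P_a$. For each seed, Lemma~\ref{key} bounds the divergence by $u_0^2$ times the expected number of queries under $P_b$. By (\ref{BH}) and Jensen's inequality over the seed, $2e^{-25\ell}\ge\frac12e^{-u_0^2T}$.\qed
\end{proof}

\begin{theorem}\label{LMC}
If $\ell/\epsilon^2\le n^{0.99}$, then $\MC_r(n)=\Omega(T_{r,k}(n))$ for all $1\le k\le r$.
\end{theorem}
\begin{proof}
Let $T=\max\{521\,\MC_r(n),\ell/\epsilon^2\}$. By Lemma~\ref{eps}, $T=O(\MC_r(n))$. Fixing a seed in Lemma~\ref{red} gives a deterministic strategy with at most $T$ queries whose average error over $\Lambda$ is at most $e^{-25\ell}$.

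Suppose that $|\Lambda|\ge10B_{r-k}(T)u_k$. Apply Lemma~\ref{head} with $m=r-k$ and $u=u_k$, and then apply Lemma~\ref{tail} to each $h_J$. The average error is at least $\frac12\cdot\frac14\cdot\frac14e^{-3-\ell}>e^{-25\ell}$, a contradiction. So by (\ref{uk}),
\begin{equation}\label{end}
0.005\ln n\le|\Lambda|<170\,B_{r-k}(T)\,w_k(6800T).
\end{equation}
Since $w_k(cT)\ge cw_k(T)$, we get $B_{r-k}(CT)w_k(CT)\ge\ln n$ for an absolute constant $C$. That is, $T_{r,k}(n)\le CT$.\qed
\end{proof}

The bound persists when queries are counted only on small inputs.

\begin{theorem}\label{LMCd}
For all $r$ and $d\le n$, $\MC_r(n,d)\ge\min\{d+1,\MC_r(n)\}$.
\end{theorem}
\begin{proof}
Suppose an estimator asks at most $q\le d$ queries whenever $|I|\le d$, but asks more than $q$ for some seed and some $I$. Form $I'$ by picking one defective from each positive query among the first $q$ of that run. Then $|I'|\le d$, and $I'$ gives the same first $q$ answers as $I$. With the same seed, the estimator asks more than $q$ queries on $I'$, a contradiction. Hence $\MC_r(n)\le q$.\qed
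\end{proof}

\subsection{Lower Bounds for Algorithms with Expected Complexity}
An algorithm with a bound only on its expected cost may ask many queries after an unlikely history. The argument survives for two rounds, because by item~3 of Lemma~\ref{step}, the first elimination leads to histories that are likely for some value of $\theta$.

\begin{theorem}\label{LEX}
If $\ell/\epsilon^2\le n^{0.99}$, then $\EX_r(n)=\Omega(T_{r,k}(n))$ for $1\le k\le\min(r,2)$.
\end{theorem}
\begin{proof}
Suppose the strategy of Lemma~\ref{red} has expected complexity $T_0$. Let $T=\max\{1536T_0,\ell/\epsilon^2\}$, which is $O(T_0)$ by Lemma~\ref{eps}. Make the strategy {\it abort}, and ask nothing more, just before a round that would bring its number of queries above $T$. Whether it aborts is determined by the first $r-1$ rounds. Let $F_\theta$ be the event that it does not abort and errs at $\theta$. By Markov's inequality, we can fix a seed with
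$$\avg_{\theta\in\Lambda}P_\theta[F_\theta]\le3e^{-25\ell},\qquad\avg_{\theta\in\Lambda}P_\theta[\text{abort}]\le1/512 .$$

Suppose that $|\Lambda|\ge10B_{r-k}(T)u_k$, and apply Lemma~\ref{head} with $m=r-k$ and $u=u_k$. Keep the intervals $J$ with $\avg_{\theta\in J}P_\theta[\text{abort}\mid h_J]\le1/32$. Since $p_{h_J}\ge1/4$ on $J$, the others have total length at most $|\Lambda|/4$. So the kept intervals have total length at least $|\Lambda|/4$. We claim that each of them satisfies
\begin{equation}\label{claim}
\avg_{\theta\in J}P_\theta[F_\theta\mid h_J]\ge\tfrac14e^{-3-13\ell}.
\end{equation}

If $k=1$, then $h_J$ determines whether the strategy aborts, so it does not. Lemma~\ref{tail} gives (\ref{claim}).

If $k=2$, apply Lemma~\ref{step} to $h_J$ with $u=u_1$. By item~3, $h'$ is an aborting history with probability at most $2\cdot4/32=1/4$. By item~1,
$$\E\max\{\Gamma,0\}\le\E\Gamma+\E e^{-\Gamma}\le\ln4+\ell/4+1\le3\ell .$$
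So with probability at least $1/2$, we have $\Gamma\le12\ell$ and $h'$ does not abort. For such $h'$, Lemma~\ref{tail} with $j=1$ gives $e^{\sigma_{h'}(J')}\avg_{\theta\in J'}P_\theta[F_\theta\mid h']\ge e^{-3-\ell}$. Item~2 now gives (\ref{claim}).

It follows that $\avg_{\theta\in\Lambda}P_\theta[F_\theta]\ge e^{-3-13\ell}/64>3e^{-25\ell}$, a contradiction. Thus (\ref{end}) holds, and we conclude as before.\qed
\end{proof}

\begin{theorem}\label{LEXd}
For all $r$ and $d\le n$, $\EX_r(n,d)\ge\EX_r(d)$. Moreover, $\EX_2(n,d)=\Omega(\min\{d,\log^*n\})$.
\end{theorem}
The first part follows by restricting the inputs to subsets of $[d]$. The second part is proved in the Appendix.

\section{Upper Bounds}
The algorithms use only independent random queries of the kind used in~\cite{DM,FJOPS,B18}. A {\it query of level $\tau$} contains each item independently with probability $1-\exp(-e^{-\tau})$. Let $\xi=\ln|I|$. Such a query is negative with probability $\exp(-e^{\xi-\tau})$. Call its answer {\it wrong} if it is positive and $\tau>\xi$, or negative and $\tau<\xi$. Then
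\begin{equation}\label{wrong}
\Pr[\text{the answer is wrong}]\le e^{-|\xi-\tau|}.
\end{equation}
Each algorithm also asks $[n]$ in its first round, and stops with output $0$ if the answer is negative. So we assume that $I\ne\emptyset$.

\subsection{Three Procedures}
\begin{lemma}\label{loc}
For $y\ge9$ and $c\ge1$ there is a one-round procedure {\bf Locate}$(J,y,c)$ that asks $O((1+|J|/y)(1+c/y))$ queries, and either fails or returns an interval of length $y$. With probability at least $1-e^{-c}$, both of the following hold: any returned interval contains $\xi$, and if $\xi\in J$ then the procedure does not fail.
\end{lemma}
\begin{proof}
Let $J=[a,b]$ and $x=y/3$. Use the levels $a-x,a,a+x,\ldots$, up to the first one that is at least $b+x$. Let $s$ be the least odd integer with $s\ge4(c+2)/x$. Ask $s$ queries at each level and take the majority answer. If some level $\tau$ is positive and $\tau+x$ is negative, return $[\tau-x,\tau+2x]$ for the first such $\tau$. Otherwise fail.

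By (\ref{wrong}), the majority at distance $z\ge x\ge3$ from $\xi$ is wrong with probability at most $2^se^{-zs/2}\le e^{-zs/4}$. The sum over all such levels is at most $2\sum_{j\ge1}e^{-j(c+2)}\le e^{-c}$. If none of these majorities is wrong, both properties hold.\qed
\end{proof}

\begin{lemma}\label{fin}
There is a one-round procedure {\bf Finish}$(J)$ that asks $O((1+|J|)\ell/\epsilon^2)$ queries. If $\xi\in J$, then with probability at least $1-\delta/8$ it outputs an integer within a factor $1\pm\epsilon$ of $|I|$.
\end{lemma}
\begin{proof}
Run {\bf Locate}$(J,9,\ell+3)$. It can return $O(1+|J|)$ different intervals. In the same round, for each such interval $[\beta-9,\beta]$, ask a separate batch of $O(\ell/\epsilon^2)$ queries of level $\beta$. Use only the batch of the returned interval, and output $0$ if there is none.

Suppose that this interval contains $\xi$. The probability $p$ of a negative answer in its batch satisfies $|I|=e^\beta\ln(1/p)$ and $e^{-9}\le\ln(1/p)\le1$. By Hoeffding's inequality, with probability at least $1-e^{-\ell-3}$ the observed frequency $\hat p$ is within $e^{-12}\epsilon$ of $p$. Then $e^\beta\ln(1/\hat p)$ is within $\epsilon|I|/2$ of $|I|$. Rounding to the nearest integer at most doubles the error.\qed
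\end{proof}

\begin{lemma}\label{coarse}
Let $T\ge1$ and $0\le\xi\le B_m(T)y$, where $m=0$ or $y\ge9\ell$. There is a procedure {\bf Shrink}$(m,y)$ that uses at most $m$ rounds and $O(T)$ queries, and either fails or returns an interval of length $y$. With probability at least $1-\delta/8$ it returns an interval that contains $\xi$.
\end{lemma}
\begin{proof}
For $m=0$, return $[0,y]$. If $1\le m\le T$, let $m'=m$ and $\beta=1+T/m$. If $m>T$, let $m'=\lceil T\rceil$ and $\beta=e$. In both cases $\beta\ge2$, $\beta^{m'}\ge B_m(T)$ and $m'\beta=O(T)$.

Start with $J=[0,\beta^{m'}y]$. For $i=m'-1,\ldots,0$, replace $J$ by the result of {\bf Locate}$(J,\beta^iy,\ell+i+3)$, and fail if that call fails. Each call asks $O(\beta)$ queries, and $\sum_ie^{-\ell-i-3}\le\delta/8$.\qed
\end{proof}

\subsection{A Monte Carlo Algorithm}
The next two theorems assume a known bound $M\ge3$ on $|I|$. Taking $M=n$ gives estimators that match Theorems~\ref{LMC} and~\ref{LEX}.

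\begin{theorem}\label{UMC}
Let $T=\max_{k\le r}T_{r,k}(M)$. There is an $r$-round algorithm that always asks $O(T)$ queries. If $|I|\le M$, then with probability at least $1-\delta/2$ it outputs an integer within a factor $1\pm\epsilon$ of $|I|$.
\end{theorem}
\begin{proof}
Write $w_j=w_j(T)$ and $y_j=9^jw_j$. Let $k\in[r]$ be the least index with $w_k\ge\ell$, and let $k=r$ if there is none. The algorithm has three stages, and outputs $0$ if any call fails.
\begin{enumerate}
\item Let $J$ be the result of {\bf Shrink}$(r-k,y_k)$.
\item For $j=k,\ldots,2$, replace $J$ by the result of {\bf Locate}$(J,y_{j-1},\ell+j+2)$.
\item Output {\bf Finish}$(J)$.
\end{enumerate}
Lemma~\ref{coarse} applies because $\ln M\le B_{r-k}(T)w_k$, and $y_k\ge9\ell$ unless $k=r$. There are at most $r$ rounds, and each stage goes wrong with probability at most $\delta/8$.

Stage~1 asks $O(T)$ queries, and stage~3 asks $O(w_1\ell/\epsilon^2)=O(T)$. By (\ref{w}), the call with index $j$ in stage~2 asks
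$$O\Big(\frac{y_j}{y_{j-1}}\Big(1+\frac{\ell+j+2}{y_{j-1}}\Big)\Big)=O\Big(\frac{w_{j-1}}{\ell}\,T+\frac{j}{9^{j}}\,T\Big)$$
queries. The $w_j$ grow geometrically, and $w_{k-1}<\ell$ when $k\ge2$. So the sum over $j$ is $O(T)$.\qed
\end{proof}

\subsection{An Algorithm with Expected Complexity}
\begin{theorem}\label{UEX}
Let $T=\max_{k\le\min(r,2)}T_{r,k}(M)$. There is an $r$-round algorithm that, if $|I|\le M$, asks $O(T)$ queries in expectation and with probability at least $1-\delta/2$ outputs an integer within a factor $1\pm\epsilon$ of $|I|$.
\end{theorem}
\begin{proof}
The previous proof used $T\ge T_{r,k}(M)$ only for the chosen $k$. So we are done if $r\le2$ or $w_2\ge\ell$. Assume that $r\ge3$ and $w_2<\ell$. By (\ref{w}), $w_2\ge4$ and $T<\ell^2$. The algorithm makes a cheap guess, and then works at a resolution that gets coarser with the distance from the guess.
\begin{enumerate}
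\item Let $J$ be the result of {\bf Shrink}$(r-3,9Tw_2)$.
\item Ask one query at each level of a grid with spacing $w_2$, from the left end of $J$ to the first grid point at or beyond its right end. Let $\varphi$ be the lowest negative level, or the highest level if none is negative.
\item For $1\le i\le i^*=\lceil\log(10T)\rceil$, let $J_i=[\varphi-2^iw_2,\varphi+2^iw_2]$. Run all the calls {\bf Locate}$(J_i,9^iw_1,\ell+3i+1)$ in one round.
\item Take the least $i$ whose call returned an interval, and run {\bf Finish} on that interval.
\end{enumerate}
If stage~1 fails or there is no such $i$, output $0$.

Lemma~\ref{coarse} applies because $B_{r-2}(T)\le(1+T)B_{r-3}(T)$. Since $J\subseteq J_{i^*}$, the output is correct unless one of stages~1, 3 and~4 goes wrong. Each does so with probability at most $\delta/8$.

Stages~1 and~2 ask $O(T)$ queries. Since $w_1<\ell$ and $\ell w_2/w_1^2=T$, call $i$ in stage~3 asks $O(1+9^{-i}\ell+(2/9)^iT)$ queries. The sum over $i$ is $O(T)$. Stage~4 asks $O(9^iT)$ queries, so it remains to show that the chosen index satisfies $\E9^i=O(1)$.

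The event $\xi\notin J$ contributes at most $\delta\,9^{i^*}=O(\delta\ell^8)=O(1)$. Suppose that $\xi\in J$, and let $z\ge2w_2$. If $\varphi<\xi-z$, then some level below $\xi-z$ is negative. If $\varphi>\xi+z$, then the level in $(\xi+z-w_2,\xi+z]$ is positive. So by (\ref{wrong}), $\Pr[|\varphi-\xi|>z]\le3e^{-z/2}$. An index $i\ge2$ is chosen only if call $i-1$ fails. This has probability at most $3\exp(-2^{i-2}w_2)+e^{-3(i-1)}$. As $e^3>9$, the contribution of the event $\xi\in J$ is also $O(1)$.\qed
\end{proof}

\subsection{Algorithms for a Small Number of Defectives}
The following bounds match Theorems~\ref{LMCd} and~\ref{LEXd}. The tower of levels in the proof follows the conference version of~\cite{B18}, and goes back to unbounded search~\cite{BY}.

\begin{theorem}\label{Ud}
Let $\ell/\epsilon^2\le d^{0.99}$ and $d\le n$. Then
\begin{enumerate}
\item $\MC_r(n,d)=O(\min\{d,\MC_r(n)\})$ for $r\ge2$,
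\item $\EX_r(n,d)=O(\EX_r(d))$ for $r\ge3$,
\item $\EX_2(n,d)=O(\EX_2(d)+\min\{d,\log^*n\})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $A$ be the algorithm of Theorem~\ref{UMC} (for item~1) or Theorem~\ref{UEX} (for items~2 and~3), with $M=d^5$. By (\ref{scale}) and Theorem~\ref{LEX}, its cost is $O(d)$ in the first case and $O(\EX_r(d))$ in the second. We run $A$ in parallel with a check for large $|I|$. Note that $e^{-d}\le\delta^4$.

1. In round one, put each item in one of $d+1$ sets uniformly at random, and ask these sets. If all are positive, ask every singleton in round two and output $|I|$. Otherwise use the output of $A$. When $|I|\le d$, the singletons are never asked. When $|I|>d^5$, some set is negative with probability at most $(d+1)e^{-d^5/(d+1)}\le e^{-d}$. So this is an estimator of cost $O(d)$. The bound $\MC_r(n)$ is trivial.

2. In round one, ask a query of level $4\ln d$. If it is positive, run the check of item~1 in rounds two and three. When $|I|\le d$, it is positive with probability at most $d^{-3}$, so the expected extra cost is $O(1)$. When $|I|>d^5$, it is negative with probability at most $e^{-d}$.

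3. By item~1, it is enough to prove the bound $O(\EX_2(d)+\log^*n)$. Let $M_0=d$ and $M_{i+1}=e^{M_i}$, and let $i^*=O(\log^*n)$ be the least index with $M_{i^*}\ge n$. In round one, ask a query of level $4\ln M_i$ for each $i<i^*$. Let $i$ be the first index with a negative answer, and let $i=i^*$ if there is none. If $i=0$, complete $A$. Otherwise use round two for the one-round algorithm of Theorem~\ref{UMC} with $M=M_i^5$.

The probability that $|I|>M_i^5$ is at most $\sum_je^{-M_j}\le2e^{-d}\le\delta/2$, so this is an estimator. An index $i\ge1$ costs $O((\ell/\epsilon^2)\ln M_i)=O(M_{i-1}^2)$ queries. When $|I|\le d$, it is chosen with probability at most $M_{i-1}^{-3}$. These indices therefore add $O(1)$ to the expectation.\qed
\end{proof}

\section{Appendix}
We complete the proof of Theorem~\ref{LEXd} and derive the table.

\medskip\noindent
{\bf Theorem~\ref{LEXd}, second part.} {\it $\EX_2(n,d)=\Omega(\min\{d,\log^*n\})$.}
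\begin{proof}
We may take $\epsilon=1/2$ and $\delta=1/3$. Suppose the two-round strategy of Lemma~\ref{red} asks at most $g$ queries in expectation when $|I|\le d$, and let $q=\lceil2g\rceil\ge1$. Assume for a contradiction that $q\le\min\{d,c\log^*n\}$, where $c>0$ is a small constant.

Let $y_0=\max\{q,C_0\}$ for a large constant $C_0$, and let $y_{i+1}=\exp(3y_i^2)$. Then $y_{2q}$ is at most a tower of height $O(q)$. So $y_{2q}\le\ln n-3$ if $c$ is small enough in terms of $C_0$. For $0\le i<2q$, the interval
$$J_i=[\,2y_i-\ln n,\ y_{i+1}-y_i-\ln n\,]$$
lies in $\Lambda$ and has length at least $y_{i+1}/2$.

Choose the seed at random and $i$ uniformly. The first round does not depend on the input, so it has at most $q$ queries with probability at least $1/2$. Hence, with probability at least $1/4$, it has at most $q$ queries and none of them satisfies $y_i<\ln(n/|Q|)<y_{i+1}$. With probability at least $7/8$, the average error over $J_i$ is at most $8e^{-25\ell}$. Fix an $i$ for which both events hold with probability at least $1/8$ over the seed.

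Take such a seed. Let $h$ be the first round, with exactly the queries of size at least $ne^{-y_i}$ answered positively. On $J_i$ we have $p_h\ge1-qe^{-y_i}\ge1/2$. Suppose the round after $h$ has $q'$ queries. By (\ref{F3}) and Lemma~\ref{last},
$$8e^{-25\ell}\ge\tfrac18\exp\big(-3-100u_0^2q'/|J_i|\big),$$
so $q'=\Omega(y_{i+1})$.

Now let $I$ consist of $q\le d$ independent uniform items. We have $|N_h|/n\le qe^{-y_{i+1}}\le e^{-y_i}/2$. The history $h$ occurs if all the items avoid $N_h$ and, for each $j$, the $j$th positive query of $h$ contains the $j$th item. This has probability at least $(e^{-y_i}/2)^q\ge e^{-2y_i^2}$. Therefore
$$g=\Omega\big(e^{-2y_i^2}y_{i+1}\big)=\Omega\big(e^{y_0^2}\big).$$
For large $C_0$ this contradicts $g\le q\le y_0$.\qed
\end{proof}

\subsubsection{The Table.}
Let $L=\ln n$. The row for $r=2$ is (\ref{fixed}) with $k=1,2$. For the other rows, note that $w_k(T)\ge(\epsilon^2T/\ell)^k$ whenever $T\ge\ell/\epsilon^2$.

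Let $\epsilon,\delta$ be constant and $r\le\log\log n$. The value $T=(\ell/\epsilon^2)rL^{1/r}$ gives $B_{r-k}(T)w_k(T)\ge L$ for every $k$. Conversely, the inequality of the means gives $B_{r-1}(T)w_1(T)\le(1+2T/r)^r$. So $T_{r,1}(n)\ge r(L^{1/r}-1)/2=\Omega(rL^{1/r})$.

Let $\epsilon$ be constant and $\delta=1/n$, so that $\ell=L$. For $k<r$ and $T\ge\ell/\epsilon^2$ we have $B_{r-k}(T)\ge1+T\ge L$. Hence $T_{r,k}(n)=\ell/\epsilon^2$. For $k=r$, the definition gives $T_{r,r}(n)=\Theta(L^{1+1/(2^r-1)})$.

Finally, let $r\ge\log\log n$. We have $B_m(T)\ge2^{\min(m,T)}$. So $T=\max\{2\ell/\epsilon^2,\log L\}$ gives $B_{r-k}(T)w_k(T)\ge2^{\min(r,T)}\ge L$ for every $k$. Conversely, $B_{r-1}(T)w_1(T)\le Te^T$, so $T_{r,1}(n)=\Omega(\log\log n+\ell/\epsilon^2)$.
\end{document}
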